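# Counting Efficient Export Portfolios: The Case of Lumpy Processing Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a resource is processed in plants of bounded size, the mean-variance frontier of a country's exports can be traced by varying the planner's risk aversion. This paper asks how much of the frontier that procedure finds. We fix a set of goods with a positive definite covariance matrix and concave plant costs with strict economies of scale, and we let the resource flow $P$ grow. Let $k\ge2$ be the largest number of goods in an efficient portfolio of the divisible benchmark. Up to logarithmic factors, we obtain three results. First, for almost all plant capacities and expected revenues, $P^{2k/(k+2)}$ plant mixes are efficient, and only $P^{k/(k+1)}$ of them are optimal for some risk aversion. Second, if $P$ runs through common multiples of the capacities, these orders become $P^{2-2/k}$ and $P$ for almost all revenues. Finally, in the first setting, consider a range of risk caps where the benchmark uses $k$ goods. For most of these caps, the best efficient plan earns $P^{-(k-2)/(k+2)}$ less than the benchmark, whereas the best plan found by varying risk aversion earns $P^{1/(k+1)}$ less.

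**Keywords:** OR in natural resources; mean-variance portfolio model; indivisibilities; supported solutions; efficiency measure; geometry of numbers.

## 1. Introduction

A country that processes a natural resource for export has to build whole plants. Each plant has a minimum and a maximum size, and is cheapest per unit when it is large. Massol and Banal-Estañol (2014) introduce these features into the Mean–Variance Portfolio (MVP) model of export diversification. They use efficiency in two ways. They draw the frontier by varying a coefficient of risk aversion, and observe that it has discontinuities. They then rate a policy by the return that could be added without raising its risk. In a convex model, the two notions essentially agree. With lumpy plants, they need not.

This paper measures the disagreement. One might expect it to fade in a large country, where a single plant matters little. We find that, for almost all data, it grows. Throughout, we assume strict economies of scale and a positive definite covariance matrix. We write $k\ge 2$ for the largest number of goods used by the divisible benchmark, and state orders of growth in the resource flow $P$ up to logarithmic factors.

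The first contribution is to count the efficient *plant mixes*, i.e., the vectors giving the number of plants in each industry. For almost all capacities and expected revenues, there are $P^{2k/(k+2)}$ of them, and varying risk aversion finds $P^{k/(k+1)}$. Almost every efficient mix is therefore one that no planner with mean-variance utility would choose.

The second contribution concerns capacities that are multiples of a common unit. When $P$ is a multiple of each capacity, the counts are $P^{2-2/k}$ and $P$ for almost all revenues. The share that is found still vanishes if $k\ge3$.

The third contribution is to price the omission. For almost all data, and for most risk caps in a range where the benchmark uses $k$ goods, a planner who chooses among the plans found by varying risk aversion loses an amount of order $P^{1/(k+1)}$. Simply rounding the benchmark loses a bounded amount.

To our knowledge, these are the first matching upper and lower growth exponents for the two sets in an MVP model with indivisibilities.

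Section 2 reviews related work. Section 3 presents the model and the main result, and Section 4 treats commensurable capacities. Section 5 draws the consequences for policy appraisal, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1 Supported and unsupported portfolios

An efficient solution is *supported* if it optimizes a weighted sum of the objectives. Non-convex problems can have unsupported efficient solutions (Ehrgott, 2005). Chang et al. (2000) point out that the weighting method misses parts of a cardinality-constrained MVP frontier, and Jobst et al. (2001) compute discontinuous frontiers under discrete asset constraints. In experiments on knapsack and assignment problems, Sayın (2024) finds that supported points, although outnumbered, usually represent the frontier well. These studies do not derive growth rates.

### 2.2 Counting efficient solutions

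The closest general estimate is that of Beier et al. (2023). For bicriteria integer programs with one randomly perturbed linear objective, they bound the expected number of efficient solutions by a quantity roughly quadratic in the range of the variables. Our model also has continuous variables, and its exponents are strictly below two. For two goods, our exponent $2/3$ is the one familiar from the vertices of the integer hull of a disc (Bárány and Larman, 1998).

### 2.3 Losses from indivisibilities

Arguments of Shapley–Folkman type bound the loss from non-convexity independently of the size of the economy (Starr, 1969; Aubin and Ekeland, 1976). Here, such a bound gives the lower estimates $\sqrt P$ and $P$ for the two counts. Our exponents require the actual order of the loss.

We obtain that order through covering properties of lattices, a tool that Aliev et al. (2017) apply to the integrality gaps of typical linear knapsack problems. The lattice estimates are classical: they combine Minkowski's second theorem with the Borel–Cantelli argument of metric Diophantine approximation (Cassels, 1957, 1959). What is new is their use to count both frontiers.

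## 3. Model

### 3.1 General setup

We use the model of Massol and Banal-Estañol (2014). A resource flow $P$ is processed into $m$ goods. A plant for good $i$ has a size in $[\underline Q_i,\overline Q_i]$, where $0<\underline Q_i<\overline Q_i$. We do not need the condition $2\underline Q_i\le \overline Q_i$ used in their reformulation. The plant cost $c_i$ is concave and continuously differentiable on $(0,\infty)$, and the average cost is strictly decreasing. Unit revenues have mean $\overline R$ and a positive definite covariance matrix $\Phi$.

A *plan* $p$ is a list of plants whose sizes $q_{ij}$ sum to $P$. Its *mix* is $n=(n_1,\dots,n_m)$, where $n_i$ is the number of plants for good $i$. With $q_i=\sum_j q_{ij}$, its return and risk are

$$E(p)=\overline R^{\,T}q-\sum_{i,j}c_i(q_{ij}),\qquad V(p)=q^T\Phi q .$$

A plan is *efficient* if no other plan improves one criterion without worsening the other. It is *supported* if it solves the following problem for some risk aversion $\lambda>0$.

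**Problem (P0):**
$$\max_p\quad E(p)-\frac{\lambda}{2}V(p).$$

Supported plans are efficient. We write $N_1(P)$ for the number of mixes of supported plans and $N_2(P)$ for the number of mixes of efficient plans.

We fix $\Phi$, the cost functions and the minimum sizes, and refer to $(\overline Q,\overline R)$ as the *data*. "Almost all" refers to Lebesgue measure.

### 3.2 A divisible benchmark

Let $\mu_i=\overline R_i-c_i(\overline Q_i)/\overline Q_i$ be the expected unit margin of a plant of maximum size. For $t\ge0$, let $w(t)$ solve the following problem.

**Problem (B):**
$$\min_w\quad \tfrac12 w^T\Phi w-t\,\mu^Tw\qquad\text{s.t.}\quad \mathbf 1^Tw=1,\quad w\ge0 .$$

This is the piecewise affine path of Markowitz (1956). For a risk tolerance $\tau=1/\lambda$, the benchmark flows, return and risk are

$$q^*(\tau)=Pw(\tau/P),\qquad E^*(\tau)=\mu^Tq^*(\tau),\qquad V^*(\tau)=q^*(\tau)^T\Phi q^*(\tau).$$

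Let $k$ be the largest number of positive coordinates of $w(t)$ over $t\ge0$. It does not depend on $P$. For example, $k=m$ when $\Phi$ is diagonal.

### 3.3 The size of the two frontiers

Below, $(\log P)^{O(1)}$ denotes a factor that lies between $(\log P)^{-C}$ and $(\log P)^{C}$ for some constant $C$ and all large $P$.

**Proposition 1:** *For almost all data with $k\ge2$, as $P\to\infty$,*

$$N_1(P)=P^{\frac{k}{k+1}}(\log P)^{O(1)},\qquad N_2(P)=P^{\frac{2k}{k+2}}(\log P)^{O(1)} .$$

*Moreover, suppose that the data are drawn from a distribution with a density, and that $k\ge2$ almost surely. Then $N_1/P^{k/(k+1)}$, $N_2/P^{2k/(k+2)}$ and their reciprocals are bounded in probability as $P\to\infty$.*

The counts cover the whole frontier, including its two ends and the points where the benchmark adds or drops a good. Dividing one by the other gives the share found by (P0).

**Corollary 1:** *For almost all data with $k\ge2$, the share of efficient mixes that are optimal for some risk aversion is $P^{-k^2/((k+1)(k+2))}(\log P)^{O(1)}$.*

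**Table 1. Exponents of $P$ for almost all data**

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Supported mixes | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |
| Efficient mixes | 1 | 6/5 | 4/3 | 10/7 | 3/2 |
| Share found | −1/3 | −9/20 | −8/15 | −25/42 | −9/14 |

### 3.4 Origin of the exponents

The following heuristic outlines the proof. Installed capacities $(n_i\overline Q_i)$ form a lattice. A plan at distance $d$ from the benchmark, whose plants fall short of their maximum sizes by a total of $\varepsilon$, loses about $d^2/P+\varepsilon$ in utility. The two terms balance when $\varepsilon=d^2/P$.

A planner with a given risk aversion must match one quantity to within $\varepsilon$: the resource flow. A planner with a given risk cap must match two: the resource flow and the return. With $r$ quantities to match, a suitable lattice point appears when $\varepsilon^r d^{k-r}\approx1$, i.e., when $d\approx P^{r/(k+r)}$. As the benchmark moves, the candidates fill a tube of volume $P\varepsilon d^{k-2}=d^k$. The cases $r=1$ and $r=2$ give the two exponents.

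## 4. The case of commensurable capacities

Engineering data may give capacities as multiples of a common unit, and such capacities form a null set. Plants of maximum size can then absorb suitable resource flows exactly, which changes both exponents.

**Proposition 2:** *Fix capacities that have a common integer multiple $P_0$, and let $P\to\infty$ through the multiples of $P_0$. For almost all $\overline R$ with $k\ge2$, the ratio $N_1(P)/P$ stays between two positive constants, and*

$$N_2(P)=P^{2-2/k}(\log P)^{O(1)} .$$

Thus (P0) again finds a vanishing share of the efficient mixes when $k\ge3$. With two goods, the contrast between the two settings is sharp: generic capacities give about $P^{2/3}$ supported mixes, and commensurable ones give about $P$.

## 5. Policy appraisal under a risk cap

### 5.1 Methodology

The return-expansion rating of Massol and Banal-Estañol (2014) compares a plan with the best plan of no greater risk. We use the same comparison to assess the two frontiers. For the risk cap $V^*(\tau)$, define the shortfalls

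$$\Delta_1(\tau)=E^*(\tau)-\sup\{E(p): p\text{ supported},\ V(p)\le V^*(\tau)\},$$

$$\Delta_2(\tau)=E^*(\tau)-\sup\{E(p): p\text{ efficient},\ V(p)\le V^*(\tau)\}.$$

Let $J$ be a compact interval of positive length in the interior of an interval on which $w(t)$ has the same $k$ positive coordinates. We consider the caps with $\tau\in PJ$.

### 5.2 Results

**Proposition 3:** *For almost all data with $k\ge2$ and every such $J$, there is a constant $C$ such that, for all large $P$ and all $\tau\in PJ$,*

$$\Delta_1(\tau)\le P^{\frac1{k+1}}(\log P)^C,\qquad \Delta_2(\tau)\le P^{-\frac{k-2}{k+2}}(\log P)^C .$$

*The reverse inequalities, with $-C$ in place of $C$, hold outside a subset of $PJ$ whose relative measure tends to zero.*

**Corollary 2:** *In the setting of Proposition 3, for all but a vanishing share of the $\tau\in PJ$, a rounded benchmark portfolio respects the cap $V^*(\tau)$ and earns at least $P^{1/(k+1)}(\log P)^{-C}$ more than every supported plan that respects it.*

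Three consequences follow for these data and this range of risks. First, when $k\ge3$, the cost of lumpiness tends to zero in absolute terms, although the size of the plants is fixed. Second, the large steps in a frontier drawn with (P0) come from the procedure. They grow with $P$, while the gaps between efficient returns shrink if $k\ge3$. Third, the supported plans remain a good representation in relative terms, since $\Delta_1/P\to0$. This agrees with the observations of Sayın (2024).

Corollary 1 also bears on the interpretation of ratings. In the convex model, the duality studied by Briec et al. (2004) links an efficient portfolio to a risk aversion that rationalizes it. With lumpy plants and a large resource flow, almost no efficient mix has such a risk aversion.

## 6. Concluding remarks

For almost all data in which the benchmark diversifies, varying risk aversion finds a vanishing share of the efficient plant mixes, and we have determined the rate. A planner who faces a risk cap should therefore impose it as a constraint.

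The results are asymptotic, and their constants depend on the data. They do not quantify what is missed for the nine countries studied by Massol and Banal-Estañol (2014), several of which operate few plants. One of their technologies, gas-to-liquids, has constant returns to scale. Our results extend to such goods if the benchmark never uses them (see the remark closing Appendix A).

We have not treated constant-returns goods that the benchmark does use, partly commensurable capacities, or commensurable capacities with arbitrary $P$. It also remains open whether the normalized counts have limiting distributions.

## Appendix A – Mathematical Proofs

We write $|\cdot|$ for the maximum norm and $e_l$ for a unit vector. Vectors indexed by a set $S$ of goods are extended by zero. The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on the model and on $J$, but not on $P$, $\tau$ or the scale $T$ introduced below. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Throughout, $P$ exceeds a threshold that depends on the model and on $J$.

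### The benchmark path

The optimality conditions of (B) are

$$\Phi w(t)-t\mu=\nu(t)\mathbf 1+z(t),\qquad z(t)\ge0,\qquad z(t)^Tw(t)=0 .$$

The function $w$ is continuous by strict convexity. So is $z$, because $\nu=\min_i(\Phi w-t\mu)_i$. Put $\zeta(t)=z(t)/t$.

A pair $(t,i)$ with $t>0$ is *degenerate* if $w_i(t)=z_i(t)=0$. The data are *regular* if the $\mu_i$ are distinct, there are finitely many degenerate pairs, and no two of these pairs have the same $t$.

**Lemma 1:** *For every $\overline Q$, the data are regular for almost all $\overline R$.*

*Proof.* Fix a nonempty set $S$. Solve $\Phi w-t\mu=\nu\mathbf 1+z$ and $\mathbf 1^Tw=1$, with $w=0$ off $S$ and $z=0$ on $S$. The solution is unique and affine in $t$. For $i\notin S$, it has the form $z_i^S(t)=\alpha_i+t(\beta_i-\mu_i)$, where $\alpha_i$ and $\beta_i$ depend only on $\Phi$ and $(\mu_l)_{l\in S}$.

A degenerate pair $(t,i)$ gives a zero of $z_i^S$, with $S$ the support of $w(t)$. Outside the null set $\mu_i=\beta_i$, this function has at most one zero. Two functions $z_i^S$ and $z_{i'}^S$ share a positive zero only if $(\mu_i,\mu_{i'})\in(\beta_i,\beta_{i'})+\mathbb R(\alpha_i,\alpha_{i'})$, which is also a null condition. Finally, there are finitely many $S$, the $\mu_i$ are distinct almost everywhere, and $\mu$ is a translate of $\overline R$. *Q.E.D.*

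Assume from now on that the data are regular and $k\ge2$. The *corners* are $0$ and the degenerate values of $t$. They cut $[0,\infty)$ into closed intervals, which we call *pieces*. Inside a piece, the disjoint open sets $\{w_i>0\}$ and $\{z_i>0\}$ cover the interval. Hence the support $S$ of $w$ is constant there, and $w$ and $z$ are affine on the piece. We write $h=|S|$ and record three properties.

**(a)** The slope $b$ of $w$ on a piece satisfies $\mathbf 1^Tb=0$, and $\Phi b-\mu$ is constant on $S$. Thus $b\neq0$ exactly when $h\ge2$, and

$$\frac{dE^*}{d\tau}=b^T\Phi b,\qquad \frac{dV^*}{d\tau}=2\tau\,b^T\Phi b .$$

The unbounded piece has $h=1$, and its good has the largest $\mu_i$. We denote the constant values on that piece by $E^*(\infty)$ and $V^*(\infty)$.

**(b)** At a positive corner, the two adjacent supports differ exactly by the degenerate good $i$. The other goods keep their status by continuity. If the supports were equal, then $w_i$ or $z_i$ would be a nonnegative affine function vanishing at an interior point. It would vanish identically, contrary to regularity.

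**(c)** On a piece, call $i\notin S$ *entering* if it is degenerate at a positive endpoint $t_*$. There is at most one entering good per endpoint, and none if $h=k$, by (b). An entering good satisfies $\zeta_i(t)\gtrsim\min\{1,|t-t_*|\}$, and the other goods outside $S$ satisfy $\zeta_i(t)\gtrsim1$. On a bounded piece, at each $t$, all the goods of $S$ but at most one satisfy $w_i(t)\gtrsim t$.

The bounds in (c) hold because $w_i$ (for $i\in S$) and $z_i$ (for $i\notin S$) are affine and positive inside the piece. They vanish at a positive endpoint only for the degenerate good. On the unbounded piece, where $S=\{l\}$, the function $z_i$ has slope $\mu_l-\mu_i>0$.

### The regret of a plan

For a plan, put $x_i=n_i\overline Q_i$ and define its *slack* and *penalty* by

$$s=\mathbf 1^Tx-P=\sum_{i,j}(\overline Q_i-q_{ij}),\qquad \pi=\sum_{i,j}\Big[c_i(q_{ij})-q_{ij}\frac{c_i(\overline Q_i)}{\overline Q_i}\Big].$$

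Then $E=\mu^Tq-\pi$ and $|x-q|\le s$. Each bracket is a concave function of $q_{ij}$, positive at $\underline Q_i$ and zero at $\overline Q_i$. It lies between its chord and its tangent at $\overline Q_i$, so $\pi\asymp s$.

Let $\tau>0$ and $y=q-q^*(\tau)$. Since $\mathbf 1^Ty=0$, the optimality conditions give

$$V-V^*(\tau)=2\tau\mu^Ty+2Pz^Tq+y^T\Phi y, \tag{1}$$

where $z$ is evaluated at $\tau/P$. The *regret* of the plan is therefore

$$G_\tau:=E^*(\tau)-E-\frac{V^*(\tau)-V}{2\tau}=\pi+\frac{y^T\Phi y}{2\tau}+\zeta^Tq . \tag{2}$$

The three terms on the right are nonnegative. Hence

$$G_\tau\le g\quad\Longrightarrow\quad s,\pi\lesssim g,\qquad |q-q^*(\tau)|\lesssim\sqrt{\tau g},\qquad \zeta_iq_i\le g . \tag{3}$$

The solutions of (P0) with $\lambda=1/\tau$ are the minimizers of $G_\tau$.

**Lemma 2 (rounding):** *For every $\tau\ge0$, there is a plan with $V\le V^*(\tau)$ and $E^*(\tau)-E\lesssim1$.*

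*Proof.* There is a constant $q^0$ such that any flow $q_i\ge q^0$ can be split equally among $\lceil q_i/\overline Q_i\rceil$ feasible plants. The resulting slack is less than $\overline Q_i$.

Call $\tau$ a *corner value* if $\tau/P$ is a corner. At a corner value, every positive coordinate of $q^*$ is $\gtrsim P$. Elsewhere, every positive coordinate is $\gtrsim$ the smaller of $P$ and the distance from $\tau$ to the corner values. Decreasing $\tau$ by a bounded amount therefore gives $\tau'\ge0$ at which each coordinate is either zero or at least $q^0$.

Implement $q=q^*(\tau')$ as above. By (a), $V^*$ is nondecreasing and $E^*$ has bounded slope, which proves the claim. *Q.E.D.*

### A covering estimate

Let $\Lambda_S=\prod_{i\in S}\overline Q_i\mathbb Z$. A subset of $\mathbb R^S$ *covers* if each of its translates meets $\Lambda_S$. Put $A_1y=\mathbf 1^Ty$ and $A_2y=(\mathbf 1^Ty,\mu^Ty)$. For $r\in\{1,2\}$, any set $S$ with $h=|S|>r$, and $T\ge1$, let

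$$B_{S,r}(T)=\Big\{y\in\mathbb R^S:\ |y|\le T^{\frac r{h+r}},\ \ |A_ry|\le T^{-\frac{h-r}{h+r}}\Big\}.$$

Let $K(T)$ be the least $K\ge1$ such that all the sets $K\cdot B_{S,r}(T)$ cover. Finally, put

$$\mathcal K=\mathcal K(P)=\sup_{a=0,1,2,\dots}\frac{K(2^a)}{\big(1+|a-\lfloor\log_2P\rfloor|\big)^2}\ \ge1 .$$

**Lemma 3:** *On a compact set $\Omega$ of data, the set where $\mathcal K(P)>Y$ has measure at most $C_\Omega/Y$, for all $P,Y\ge1$. For almost all data, $\mathcal K(P)\le(\log_2P)^2$ for all large $P$.*

*Proof.* In this proof, constants are uniform on $\Omega$. Use the coordinates $u_i=\overline Q_i$ and $v_i=\mu_i\overline Q_i$. This is a $C^1$ change of variables with Jacobian $\prod_i\overline Q_i$. For a lattice vector $y=(u_in_i)_{i\in S}$, we have $A_2y=(u^Tn,v^Tn)$.

Fix $S$, $r$ and $T$. Write $d_0$ and $\varepsilon_0$ for the two bounds that define $B=B_{S,r}(T)$. Then $d_0^{h-r}\varepsilon_0^r=1$ and $\operatorname{vol}B\gtrsim1$. Let $\rho_1\le\dots\le\rho_h$ be the successive minima of $\Lambda_S$ with respect to $B$.

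For a fixed $n\ne0$, the data with $|A_ry|\le\theta\varepsilon_0$ have measure $\lesssim(\theta\varepsilon_0/|n|)^r$. Since $h>r$,

$$\operatorname{meas}\{\rho_1\le\theta\}\lesssim\sum_{0<|n|\le C\theta d_0}\Big(\frac{\theta\varepsilon_0}{|n|}\Big)^r\lesssim\theta^h .$$

Minkowski's second theorem states that $\rho_1\cdots\rho_h\operatorname{vol}B\le2^h\det\Lambda_S$. Thus $\rho_h\lesssim\rho_1^{-(h-1)}$. The set $h\rho_hB$ contains a parallelepiped spanned by independent lattice vectors, so it covers. Therefore $\operatorname{meas}\{K(T)>Y\}\lesssim1/Y$, uniformly in $T$.

Summing over $a$ proves the first claim. As $\mathcal K$ depends on $P$ only through $\lfloor\log_2P\rfloor$, the Borel–Cantelli lemma gives the second. *Q.E.D.*

### Proof of Proposition 1

We show that, for all regular data with $k\ge2$ and for $r\in\{1,2\}$,

$$\mathcal K^{-r}P^{\frac{rk}{k+r}}\ \lesssim\ N_r(P)\ \lesssim\ \mathcal K^{k}P^{\frac{rk}{k+r}} . \tag{4}$$

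Consider a piece with $h\ge2$ and a scale $T=2^a\ge1$. The corresponding *block* is the set of $\tau\in[T,2T]$ such that $\tau/P$ lies in the piece. Put

$$d=\min\big\{K(T)\,T^{\frac r{h+r}},\ T^{1/2}\big\},\qquad\varepsilon=d^2/T .$$

Then $1\le d\le\sqrt T$ and $1/T\le\varepsilon\le1$. If $\varepsilon<1$, then $h>r$, and the set

$$B=\{y\in\mathbb R^S:\ |y|\le d,\ |A_ry|\le\varepsilon\}$$

contains $K(T)B_{S,r}(T)$, so it covers.

**STEP #1 (good plans exist).** *Let $\tau$ be in the block. If $r=1$, some plan has $G_\tau\lesssim\varepsilon$. If $r=2$, some plan has $V\le V^*(\tau)$ and $E^*(\tau)-E\lesssim\varepsilon$.*

If $\varepsilon=1$, or if $T$ is below a constant, Lemma 2 suffices. So assume that $\varepsilon<1$ and that $T$ is large.

Let $i\in S$ have the smallest benchmark flow. By (c), the other goods of $S$ have benchmark flows $\gtrsim T$. Pick one of them, $l$. Since $h-1\ge r$ and the margins are distinct, there is $\omega\in\mathbb R^S$ with $A_r\omega=0$ and $\omega_i=1$. If $r=2$, there is also $f\in\mathbb R^S$ with $f_i=0$, $\mathbf 1^Tf=0$ and $\mu^Tf=1$. If $r=1$, put $f=0$. These vectors can be taken from a fixed finite list.

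For a constant $\Gamma$ to be chosen, put

$$\xi=q^*(\tau)+d\,\omega+\varepsilon e_l-\Gamma\varepsilon f,$$

and take $x\in\Lambda_S\cap(\xi+B)$. Then $x_i\ge q_i^*\ge0$. Once $T$ is large in terms of $\Gamma$, the other coordinates in $S$ are $\gtrsim T$. Moreover, $s=\mathbf 1^Tx-P$ lies in $[0,2\varepsilon]$.

Build the plants described by $x$, all of maximum size, and then spread a reduction $s$ evenly over the many plants of good $l$. This is a feasible plan with $\pi\lesssim\varepsilon$ and $z^Tq=0$. If $T\ge\Gamma^2$, then $\Gamma\varepsilon\le d$. So $y=q-q^*(\tau)$ satisfies $|y|\le C_1d$, with $C_1$ independent of $\Gamma$. By (2), $G_\tau\lesssim\varepsilon$, which settles the case $r=1$.

If $r=2$, we also have $|\mu^Ty+\Gamma\varepsilon|\le C_2\varepsilon$, with $C_2$ independent of $\Gamma$. As $d^2\le\tau\varepsilon$, equation (1) gives

$$V-V^*(\tau)\le-2\tau(\Gamma-C_2)\varepsilon+C_3\tau\varepsilon,$$

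with $C_3$ independent of $\Gamma$. Fix $\Gamma$ so large that the right side is negative. Then $E^*(\tau)-E=\pi-\mu^Ty\lesssim\varepsilon$.

**STEP #2 (few mixes are good).** *Fix a constant $C_0$. The plans with $G_\tau\le C_0\varepsilon$ for some $\tau$ in the block have $\lesssim d^h\log P$ mixes. If $h=k$, they have $\lesssim d^h$ mixes.*

Cut the block into $\lesssim T/d$ consecutive intervals of length $d$, the last possibly shorter. Fix one interval, and fix $n_i$ for every $i\notin S$. By (3), the vector $(x_i)_{i\in S}$ lies in a translate of $CB'$, where

$$B'=\{y\in\mathbb R^S:\ |y|\le d,\ |\mathbf 1^Ty|\le\varepsilon\}.$$

We may assume that $CB'$ covers. Indeed, $B'\supseteq B$ if $\varepsilon<1$, and $B'$ contains a fixed ball if $\varepsilon=1$. So $CB'$ contains a fundamental domain of $\Lambda_S$. The copies of this domain placed at the lattice points of a translate of $CB'$ are disjoint and lie in a translate of $2CB'$. There are thus $\lesssim\operatorname{vol}B'\lesssim\varepsilon d^{h-1}$ such points.

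It remains to count the choices of $n_i\le q_i/\underline Q_i$ for $i\notin S$. By (3) and (c), there are boundedly many, unless the interval is near a corner $t_*>0$ at which a good $i$ enters. In that case $T\asymp P$, only one good is concerned, and

$$q_i\lesssim\min\{d,\ \varepsilon P/|\tau-Pt_*|\}.$$

An interval whose distance from $Pt_*$ lies in $[jd,(j+1)d)$ then allows $\lesssim1+d/(j+1)$ choices. Summing over the intervals gives

$$\lesssim T/d+d\log P\lesssim(T/d)\log P$$

pairs of an interval and a choice. If $h=k$, no good enters and there are $\lesssim T/d$ pairs. The claim follows because $(T/d)\,\varepsilon d^{h-1}=d^h$.

**STEP #3 (upper bounds).** We attach a value of $\tau$ to the plans to be counted.

- For $r=1$, attach to a supported plan a $\tau$ at which it minimizes $G_\tau$.
- For $r=2$, attach to an efficient plan with $V^*(0)<V\le V^*(\infty)$ a $\tau>0$ with $V^*(\tau)=V$. Then $G_\tau=E^*(\tau)-E$, and no plan with risk at most $V^*(\tau)$ has a larger return.

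In both cases, Lemma 2 gives $G_\tau\lesssim1$. If $\tau$ lies in a block, Step #1 gives $G_\tau\lesssim\varepsilon$, so Step #2 applies.

Pieces with $h\ge2$ are bounded, so their blocks have $T\lesssim P$. By the definition of $\mathcal K$, summing over the blocks of one piece gives

$$\sum_T d^h\le\mathcal K^h\sum_{2^a\lesssim P}\big(1+|a-\lfloor\log_2P\rfloor|\big)^{2h}\,2^{\frac{arh}{h+r}}\lesssim\mathcal K^hP^{\frac{rh}{h+r}} .$$

The exponent is strictly increasing in $h$. It therefore absorbs the extra logarithm on the pieces with $h<k$.

Four groups of plans remain.

1. If $\tau<1$, then (3) gives $|x-q^*(0)|\lesssim1$. There are boundedly many mixes.
2. If $\tau/P$ lies in a piece with $S=\{l\}$, then $s\lesssim1$. By (3) and (c), $q_i\lesssim1$ for all $i\ne l$, except that one entering good may have $q_i\lesssim\sqrt P$. Given the other plant numbers, $n_l$ takes boundedly many values. There are $\lesssim\sqrt P$ mixes.
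3. An efficient plan with $V=V^*(0)$ has $q=q^*(0)$, and $\pi\lesssim1$ by Lemma 2. There are boundedly many mixes.
4. An efficient plan with $V>V^*(\infty)$ has $E^*(\infty)-E\lesssim1$ by Lemma 2. This difference equals $\pi+\sum_i(\mu_l-\mu_i)q_i$, where $l$ has the largest margin. Again there are boundedly many mixes.

Since $rk/(k+r)\ge2/3$, the upper bounds in (4) follow.

**STEP #4 (shortfalls).** Fix $J$ as in Section 5. *For all $\tau\in PJ$,*

$$\Delta_1(\tau)\lesssim\mathcal KP^{\frac1{k+1}},\qquad\Delta_2(\tau)\lesssim\mathcal K^2P^{-\frac{k-2}{k+2}} . \tag{5}$$

Here $h=k$ and $T\asymp P$, so $K(T)\lesssim\mathcal K$. By compactness, every plan is weakly dominated by an efficient one. The second bound is thus Step #1 with $r=2$.

For the first bound, put $D=\min\{\mathcal KP^{1/(k+1)},\sqrt P\}$ and $\tau'=\tau-\Gamma'D$, where $\Gamma'$ is a constant. For large $P$, the point $\tau'/P$ stays in a fixed compact interval inside the piece. By Step #1 and (3), a minimizer of $G_{\tau'}$ has $|q-q^*(\tau')|\lesssim D$ and $\pi\lesssim1$, with constants independent of $\Gamma'$.

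Its risk is therefore at most $V^*(\tau')+CPD$. By (a), $V^*(\tau)-V^*(\tau')\gtrsim\Gamma'PD$. For a large $\Gamma'$, this supported plan respects the cap, and $E^*(\tau)-E\lesssim D$.

**STEP #5 (lower bounds).** *For every $g>0$,*

$$\operatorname{meas}\{\tau\in PJ:\ \Delta_r(\tau)<g\}\lesssim g\,N_r(P). \tag{6}$$

If $\Delta_r(\tau)<g$, some plan counted by $N_r$ has $V\le V^*(\tau)$ and $E^*(\tau)-E<g$. By (2), $0\le G_\tau\le E^*(\tau)-E<g$. Then (3) gives $|\mu^Tx-E|\lesssim g$, and so $|\mu^Tx-E^*(\tau)|\lesssim g$.

The number $\mu^Tx$ depends only on the mix, and $E^*$ has a constant positive slope on $PJ$. Each mix therefore accounts for a set of $\tau$ of measure $\lesssim g$, which proves (6).

Now take $g$ to be a large constant multiple of the right side of (5). The left side of (6) is then $\asymp P$, and the lower bounds in (4) follow.

**Conclusion.** Lemmas 1 and 3, together with (4), prove the statement for almost all data.

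For random data, choose a compact set $\Omega$ of probability close to one. Lemma 3 and absolute continuity show that $\mathcal K(P)$ is bounded in probability, uniformly in $P$. The constants in (4) and the threshold on $P$ are almost surely finite and do not depend on $P$. This proves the second statement. *Q.E.D.*

### Proof of Proposition 2

Lemmas 1 and 2 and equations (1)–(3) are unchanged. All capacities and $P$ are integer multiples of a fixed unit, so the slack is too.

For $h=|S|\ge2$, let $H_S=\{y\in\mathbb R^S:\mathbf 1^Ty=0\}$. The lattice $\Lambda_S^0=\Lambda_S\cap H_S$ has rank $h-1$. The points of $\Lambda_S$ with sum $P$ form a coset of it, which is nonempty because $P$ is a multiple of each capacity. Covering now refers to $\Lambda_S^0$ in $H_S$. We keep $\varepsilon=d^2/T$ and redefine $d$.

For $r=1$, take $d=\min\{C,\sqrt T\}$, where $C\ge1$ is such that the ball of radius $C$ covers.

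For $r=2$, take $d=\min\{K(T)T^{1/h},\sqrt T\}$. Here $K(T)$ is the least $K\ge1$ such that, for every $S$ with $h\ge3$, the $K$-fold dilate of

$$\{y\in H_S:\ |y|\le T^{1/h},\ \ |\mu^Ty|\le T^{-(h-2)/h}\}$$

covers. This set has $(h-1)$-dimensional volume $\gtrsim1$. We repeat the proof of Lemma 3, integrating over $\mu$ alone. It gives $\operatorname{meas}\{\rho_1\le\theta\}\lesssim\theta^{h-1}$ and $\rho_{h-1}\lesssim\rho_1^{-(h-2)}$. Hence $K(2^a)\lesssim(1+a)^2$ for almost all $\overline R$.

Step #1 holds with $B$ replaced by $B\cap H_S$. We omit the term $\varepsilon e_l$ from $\xi$, and the plan constructed has $s=0$.

In Step #2, the slack is bounded, so it takes boundedly many values. Given the slack and the plant numbers outside $S$, the vector $(x_i)_{i\in S}$ lies in a coset of $\Lambda_S^0$ and in a ball of radius $\lesssim d$. This leaves $\lesssim d^{h-1}$ choices. A block therefore contributes

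$$\lesssim(T/d+d\log P)\,d^{h-1}$$

mixes. Summing as in Step #3, where the four remaining groups are unchanged, gives $N_1\lesssim P$ and $N_2\lesssim P^{2-2/k}(\log P)^C$.

Step #4, with $D=1$, gives $\Delta_1\lesssim1$ and $\Delta_2\lesssim P^{-(k-2)/k}(\log P)^4$. Inequality (6) is unchanged and yields $N_1\gtrsim P$ and $N_2\gtrsim P^{2-2/k}(\log P)^{-4}$. *Q.E.D.*

### Proof of Proposition 3 and Corollary 2

The upper bounds follow from (5) and Lemma 3. For the lower bounds, apply (6) with $g=P/(N_r(\log P)^2)$. Outside a subset of $PJ$ of relative measure $\lesssim(\log P)^{-2}$, we have $\Delta_r\ge g$. Proposition 1 gives

$$g=P^{1-\frac{rk}{k+r}}(\log P)^{O(1)},$$

and the exponent equals $1/(k+1)$ for $r=1$ and $-(k-2)/(k+2)$ for $r=2$.

Corollary 2 follows by comparing the lower bound on $\Delta_1$ with the bounded shortfall of the plan in Lemma 2. *Q.E.D.*

**Remark (constant returns).** Suppose that good $i$ has a constant average cost and that $w_i(t)=0$ for all $t$. Its plants add nothing to $\pi$. By (b), it is never degenerate, so $\zeta_i\gtrsim1$ by (c). Its slack satisfies $x_i-q_i\lesssim q_i\lesssim\zeta_iq_i$. Thus (3) still holds, and so does the bound on $s$ in groups 3 and 4 of Step #3. These are the only places where the inequality $s\lesssim\pi$ was used. All the results therefore remain valid, for almost all data such that the benchmark uses no constant-returns good.
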